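\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of a Corrected Convergence Theorem for the Fast Gradient Method with Heavy-Ball Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short convergence proof for SFGM, the fast gradient method with heavy-ball memory of Dosti, Vorobyov and Charalambous. Their main theorem asserts that about $\sqrt{\kappa/2}\,\ln(1/\epsilon)$ iterations suffice, where $\kappa$ is the condition number. That theorem is false as printed, so it cannot be proved at full strength: we refute it with a function of one variable. We prove a corrected theorem for the unchanged method. With the recommended weights and $\kappa\ge3$, an initial gap $\Delta$ is reduced to $\epsilon$ after $(\sqrt{\kappa/2}+\frac12)\ln(260\Delta/\epsilon)+\sqrt{8\kappa}+2$ iterations. The announced leading constant is therefore right, and the linear rate that we obtain is exact. The proof rests on one textbook inequality and one completed square, and uses no estimating sequences.
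\end{abstract}

\section{Introduction}

Many estimation and learning tasks lead to the problem
\begin{equation}
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),
\end{equation}
where $f$ is $\mu$-strongly convex, $\mu>0$, and $\nabla f$ is $L$-Lipschitz. Let $x^*$ be the minimizer and $x_0$ the starting point, and write $\kappa=L/\mu$, $R_0=\|x_0-x^*\|$ and $\Delta=f(x_0)-f(x^*)$. The classical analysis of the Fast Gradient Method (FGM) guarantees accuracy $\epsilon$ after about $\sqrt\kappa\ln(1/\epsilon)$ iterations, which is optimal up to a constant \cite{Nesterov}.

This constant has been improved in several ways. The methods of \cite{TMM} and \cite{ITEM} halve it. In \cite{Zhou}, such methods are analyzed through the shifted objective $f-\frac\mu2\|\cdot-x^*\|^2$. A gain of $\sqrt2$ is obtained for heavy-ball dynamics in \cite{ADR}, for retuned Nesterov momentum in \cite{DSZ}, for an optimized gradient method in \cite{PPR}, and for composite problems in \cite{Ushiyama}. The exact asymptotic rate of FGM itself is determined in \cite{PS}.

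In \cite{DVC}, Dosti, Vorobyov and Charalambous add earlier estimating functions to the construction of FGM, and call the resulting method SFGM. Their main result \cite[Theorem 2]{DVC} states that
\begin{equation}\label{claim}
f(x_k)-f(x^*)\le\frac{\mu R_0^2}{4\sinh^2\!\Big(\frac{k+1}{2}\sqrt{\frac{\mu+S_k}{L}}\Big)}-(1-\lambda_k)\psi_k(x^*),
\end{equation}
where $S_k\le\mu$, $\lambda_k\le1$ and $\psi_k\ge0$ are recalled in Section~\ref{sec:prelim}. For the weights they recommend, $S_k\to\mu$, and they deduce the iteration count $\sqrt{\kappa/2}\,\ln(5\mu R_0^2/(2\epsilon))$. The derivation constructs generalized estimating sequences, computes a long recursion for their minimal values, and bounds $\lambda_k$ by an induction on hyperbolic functions. The composite extension \cite{DVC2} takes the same route. We know of no other analysis of SFGM, and the works cited above treat methods without its delayed term.

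Can \eqref{claim} be proved more simply? It cannot be proved at all. One error is in \cite[Lemma 4]{DVC}, which gives $\lambda_1\le1/2$, whereas $\lambda_1=1-1/\kappa$. Nevertheless, the factor $\sqrt{\kappa/2}$ survives and has a short proof. Our contributions are as follows.
\begin{itemize}
\item We prove a corrected form of \eqref{claim} (Theorem~\ref{main}). For $\kappa\ge3$, it covers both instances of SFGM tested in \cite{DVC}, with their initialization $\gamma_0=0$.
\item The proof applies a single one-step inequality twice. It uses no result of \cite{DVC}, no estimating function, and no bound on $\lambda_k$.
\item We show that \eqref{claim} needs three changes (Theorem~\ref{lower}). Its prefactor cannot be a constant multiple of $\mu R_0^2$, its exponent is slightly too large, and some of the weights it allows prevent convergence. For the recommended weights, the same example attains our rate.
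\end{itemize}

Section~\ref{sec:prelim} recalls the method, and Section~\ref{sec:potential} introduces the potential. Section~\ref{sec:conv} contains the corrected theorem and Section~\ref{sec:lower} the counterexample. A discussion and the proofs follow.

\section{Preliminaries and Intuition}\label{sec:prelim}

SFGM \cite[Algorithm 1]{DVC} starts from $\gamma_0=0$ and $v_0=x_0$. Given weights $\beta_{i,k}$, put
\[
S_k=\sum_{i<k}\beta_{i,k}\gamma_i,\qquad
m_k=\sum_{i<k}\beta_{i,k}\gamma_iv_i,\qquad
\psi_k(x)=\sum_{i<k}\beta_{i,k}\frac{\gamma_i}{2}\|x-v_i\|^2 .
\]
Iteration $k$ determines $\alpha_k>0$ and the new points from
\begin{align}
\gamma_{k+1}&=L\alpha_k^2=(1-\alpha_k)\gamma_k+\alpha_k(\mu+S_k),\label{gamma}\\
y_k&=\frac{\gamma_{k+1}x_k+\alpha_k\gamma_kv_k+\alpha_k^2m_k}{\gamma_{k+1}+\alpha_k\gamma_k+\alpha_k^2S_k},\qquad
x_{k+1}=y_k-\frac1L\nabla f(y_k),\nonumber\\
\gamma_{k+1}v_{k+1}&=(1-\alpha_k)\gamma_kv_k+\alpha_k\big(\mu y_k-\nabla f(y_k)+m_k\big).\nonumber
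\end{align}
Also, $\lambda_k=\prod_{i<k}(1-\alpha_i)$. We call the weights \emph{admissible} if they are nonnegative and $S_k\le\min(\gamma_k,\mu)$. All such weights are allowed in \cite{DVC}. Our upper bound concerns the weights that remember only $v_{k-1}$, with
\begin{equation}\label{weights}
S_k=\min(\gamma_{k-1},\sigma),\qquad m_k=S_kv_{k-1}\qquad(k\ge1),
\end{equation}
for a fixed $\sigma\in[0,\mu]$. The choice $\sigma=\mu$ is the one recommended in \cite{DVC}, and $\sigma=0$ is the memoryless instance tested there.

In all computations we translate and rescale so that $x^*=0$, $f(x^*)=0$ and $L=1$. This divides $\mu,\sigma,\gamma_k,S_k,\psi_k$ by $L$ and leaves $\alpha_k$ unchanged. We always assume $\mu+S_k<1$, so that \eqref{gamma} gives $0<\alpha_k<1$. Define
\[
\ell=1-\mu,\qquad h=f-\frac\mu2\|\cdot\|^2,\qquad p_k=\nabla h(y_k),
\]
\[
b_k=\frac{\gamma_k}{\alpha_k},\qquad z_k=b_kv_k+m_k,\qquad \theta_k=\frac{\ell}{1+b_k+S_k}.
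\]
The method then reads
\begin{align}
\alpha_k-\mu&=(1-\alpha_k)b_k+S_k,\label{A}\\
x_{k+1}&=\ell y_k-p_k=\theta_k(x_k+z_k)-p_k,\label{X}\\
\alpha_kv_{k+1}&=(1-\alpha_k)b_kv_k+m_k-p_k.\label{V}
\end{align}
In particular, $\alpha_0=\mu$, $y_0=x_0$ and $\alpha_0v_1=-p_0$.

We record two consequences of \eqref{A} for admissible weights. First, $\ell=(1-\alpha_k)(1+b_k)+S_k$ and $1+b_k+S_k=\ell+\alpha_k+\gamma_k$, so
\begin{equation}\label{theta}
1-\alpha_k\le\theta_k=1-\frac{\alpha_k(1+b_k)}{1+b_k+S_k}\le\frac1{1+\alpha_k}.
\end{equation}
Second, $S_k\le\gamma_k=\alpha_kb_k$ gives $\alpha_k(\alpha_k-\mu)\le\gamma_k=\alpha_{k-1}^2$, so
\begin{equation}\label{slow}
\alpha_k-\mu\le\alpha_{k-1}\qquad(k\ge1).
\end{equation}

The rate can be guessed from \eqref{V}. Take $\sigma=\mu$, for which $\alpha_k$ tends to $a=\sqrt{2\mu}$, and suppose that $p_k=0$. The limiting recursion is $v_{k+1}=(1-a)v_k+\frac a2v_{k-1}$. Its slowest solution satisfies $v_k=rv_{k-1}$, where $r^2=(1-a)r+\frac a2$. A sharp proof should therefore compare $v_k$ with $rv_{k-1}$.

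\section{The Proposed Potential}\label{sec:potential}

In this section and the next, we use the weights \eqref{weights} and assume $\mu+\sigma\le\frac23L$. This holds for every $\sigma\in[0,\mu]$ when $\kappa\ge3$. Set
\begin{equation}\label{ar}
a=\sqrt{\frac{\mu+\sigma}{L}}<\frac56,\qquad r=\frac{1-a+\sqrt{1+a^2}}{2}<1 .
\end{equation}
Then $r^2=(1-a)r+\frac a2$. With $1/r=1+\xi$, this equation becomes $2\xi+a\xi^2=a$, whence
\begin{equation}\label{rbounds}
1+a\le r^{-2}\le(1+a/2)^2<e^a .
\end{equation}

Since $\gamma_0=0$, the parameters need some time to grow. The first lemma bounds this time.

\begin{lemma}\label{param}
The sequence $\gamma_k$ is nondecreasing, the weights \eqref{weights} are admissible, and $b_k\le\alpha_{k-1}\le\alpha_k\le a$ for $k\ge1$. The first index $K$ with $\gamma_{K-1}\ge a^2/2$ satisfies $K\le4/a+1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:param}.\end{proof}

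We need one standard fact. The function $h$ is convex with $\ell$-Lipschitz gradient, so by \cite[Theorem 2.1.5]{Nesterov}, for all $x,y$,
\[
h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\frac1{2\ell}\|\nabla h(x)-\nabla h(y)\|^2 .
\]
Note that $h(0)=0$ and $\nabla h(0)=0$. Define
\[
H_{k+1}=\ell h(y_k)-\frac12\|p_k\|^2,\qquad V_k=\frac{\gamma_k}{2}\|v_k\|^2,\qquad E_k=H_k+V_k .
\]
Apply the inequality to the pairs $(x,y)=(y_k,0)$, $(0,y_k)$ and $(y_{k-1},y_k)$, and substitute $\ell y_j=x_{j+1}+p_j$. This gives
\begin{equation}\label{H}
0\le H_{k+1}\le\langle p_k,x_{k+1}\rangle\quad(k\ge0),\qquad
H_{k+1}\le H_k+\langle p_k,x_{k+1}-x_k\rangle\quad(k\ge1).
\end{equation}
Moreover, the usual decrease along a gradient step gives
\begin{equation}\label{descent}
\ell f(x_{k+1})\le\ell\Big(f(y_k)-\frac12\|p_k+\mu y_k\|^2\Big)=H_{k+1}+\frac\mu2\|x_{k+1}\|^2 .
\end{equation}
The quantity $H_k$ and the inequalities \eqref{H} are not new. Up to scaling, they are those of Taylor and Drori \cite[Section 2.1]{ITEM}; see also \cite{Zhou}. What we add is the following treatment of the memory term.

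\begin{lemma}\label{step}
Let $k\ge1$ and $0<\eta\le1$. Put $T=S_k/\eta$ and $N=(1-\alpha_k)b_k+T$. Then
\begin{equation}\label{key}
E_{k+1}\le N\left(\frac{H_k}{b_k+T}+\frac{(1-\alpha_k)b_k}{2}\|v_k\|^2+\frac{\eta S_k}{2}\|v_{k-1}\|^2\right).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

The idea is that the memory leaves an error proportional to $\|v_k-\eta v_{k-1}\|^2$. The update \eqref{V} averages the same two vectors, and the variance lost in that average pays for the error.

\section{Convergence Analysis}\label{sec:conv}

Taking $\eta=1$ in \eqref{key} shows that $E_k$ never exceeds $E_1$. Taking $\eta=r$ shows that it decays from iteration $K$ on. In both cases we add a multiple of $\|v_{k-1}\|^2$ to the potential, as in the Lyapunov--Krasovskii method for systems with delay.

\begin{lemma}\label{decay}
For all $k\ge1$, we have $E_k\le\ell\Delta\min\big(1,\,2r^{2(k-K)}\big)$.
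\end{lemma}
\begin{proof}See Appendix~\ref{app:decay}.\end{proof}

By \eqref{descent}, it only remains to bound $\|x_k\|$. This yields the corrected theorem, which we state in the original units.

\begin{theorem}\label{main}
Run SFGM with the weights \eqref{weights}, where $0\le\sigma\le\mu$ and $\mu+\sigma\le\frac23L$. Let $a$ and $r$ be given by \eqref{ar}, and put $k_0=4/a+2$. Then, for all $k\ge0$,
\begin{equation}\label{bound}
f(x_k)-f(x^*)\le260\,\Delta\,r^{2(k-k_0)}-\psi_k(x^*).
\end{equation}
In particular, for $0<\epsilon\le\Delta$, we have $f(x_k)-f(x^*)\le\epsilon$ whenever
\begin{equation}\label{count}
k\ge\left(\sqrt{\frac{L}{\mu+\sigma}}+\frac12\right)\ln\frac{260\Delta}{\epsilon}+4\sqrt{\frac{L}{\mu+\sigma}}+2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For $\sigma=\mu$, the coefficient of $\ln(1/\epsilon)$ is $\sqrt{\kappa/2}+\frac12$, against the $\sqrt{\kappa/2}$ announced in \cite{DVC}. Optimality for small $\epsilon$ also follows. Indeed, let $\kappa\ge3$ and $\epsilon\le\mu R_0^2/(2\kappa)$. Since $\Delta\le LR_0^2/2$, we have $\ln(\Delta/\epsilon)\le2\ln(\mu R_0^2/(2\epsilon))$. Thus \eqref{count} is within an absolute constant of the lower complexity bound $\frac{\sqrt\kappa-1}{4}\ln(\mu R_0^2/(2\epsilon))$ for first-order methods \cite{Nesterov}.

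\section{Worst-Case Study}\label{sec:lower}

One function shows why \eqref{claim} has to be changed.

\begin{theorem}\label{lower}
Let $\kappa\ge3$, and run SFGM from $x_0=1$ on
\[
f(x)=\frac\mu2x^2+\frac{L-\mu}{2}\max(x,0)^2,\qquad x\in\mathbb R,
\]
so that $x^*=0$, $f(x^*)=0$ and $R_0=1$.
\begin{enumerate}
\item For all admissible weights and all $k\ge1$,
\begin{equation}\label{harmonic}
f(x_k)\ge\frac\mu2\Big(1-\sqrt{2/\kappa}\Big)^{2k}\bigg(\sum_{j=2}^k\frac1j\bigg)^2 .
\end{equation}
\item For the weights \eqref{weights} with $\sigma=\mu$, we have $\lim_{k\to\infty}f(x_k)^{1/k}=r^2>e^{-\sqrt{2/\kappa}}$.
\item For some admissible weights, $x_k$ does not converge to $x^*$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For example, let $\kappa=10^6$ and $k=1000$. Then \eqref{harmonic} gives $f(x_k)>1.2\mu$, while the right-hand side of \eqref{claim} is at most $L/(k+1)^2<\mu$. So \eqref{claim} fails for every admissible choice of weights. More generally, fix $t>0$ and let $k=\lceil t\sqrt\kappa\rceil$. Then $f(x_k)/(\mu R_0^2)\to\infty$ as $\kappa\to\infty$, so $\Delta$ in \eqref{bound} cannot be replaced by a constant multiple of $\mu R_0^2$.

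Part 2 shows that, for the recommended weights and each $\kappa\ge3$, no prefactor independent of $k$ rescues the exponent in \eqref{claim}. It also shows that $r^2$ is the exact worst-case asymptotic factor. Part 3 shows that some restriction on the weights is necessary.

\section{Conclusion and Discussion}

The main theorem of \cite{DVC} is false as stated, but its leading constant is correct for the recommended weights and follows from the one-step inequality \eqref{key}. The exact worst-case factor is $r^2=1-\sqrt{2/\kappa}+O(1/\kappa)$. For FGM with its standard constant parameters, the exact factor is $1-4/(3\sqrt\kappa)+o(\kappa^{-1/2})$ \cite[Corollaries 4.3 and 4.4]{PS}. Thus, for large $\kappa$, SFGM is asymptotically faster than FGM in the worst case. It saves about $6\%$ of the iterations, rather than the $29\%$ suggested by the classical bound for FGM.

Some questions remain. Theorem~\ref{main} does not cover $\sigma=\mu$ with $2\le\kappa<3$. (For $\kappa<2$, the limiting value $\sqrt{2/\kappa}$ of $\alpha_k$ lies outside the interval $[0,1]$ prescribed in \cite{DVC}.) We have not optimized the constants $260$ and $k_0$. It would also be useful to know which weights with longer memory preserve the gain of $\sqrt2$.

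\appendices

\section{Proof of Lemma~\ref{param}}\label{app:param}

By \eqref{gamma}, $\gamma_{k+1}$ lies between $\gamma_k$ and $\mu+S_k$. By \eqref{weights}, $S_k\le S_{k+1}$ whenever $\gamma_{k-1}\le\gamma_k$, and $S_0=S_1=0$. Induction from $\gamma_0=0$ therefore gives
\[
\gamma_k\le\gamma_{k+1}\le\mu+S_k\le\mu+S_{k+1}\le a^2 .
\]
Since $\alpha_k^2=\gamma_{k+1}$ and $b_k=\alpha_{k-1}^2/\alpha_k$, the first sentence of the lemma follows.

For $1\le k<K$, we have $\mu+S_k-\gamma_{k-1}=\min(\mu,a^2-\gamma_{k-1})\ge a^2/2$. Also, \eqref{gamma} gives $\mu+S_k-\gamma_k=(\alpha_k^2-\alpha_{k-1}^2)/\alpha_k\le2(\alpha_k-\alpha_{k-1})$. Hence
\[
a^2/2\le2(\alpha_k-\alpha_{k-1})+(\gamma_k-\gamma_{k-1}).
\]
The right-hand sides sum to at most $2(a-\mu)+a^2\le2a$. So $K$ is finite and $K-1\le4/a$. \hfill$\square$

\section{Proof of Lemma~\ref{step}}\label{app:step}

Drop the index $k$ from $\alpha,b,S,\theta,p,v,z$. Put
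\[
w=\eta v_{k-1},\qquad u=(1-\alpha)bv+Tw,\qquad c=\frac{N}{b+T}=1-\frac{\alpha b}{b+T}.
\]
Then $z=bv+Tw$, and $V_{k+1}=\frac12\|u-p\|^2$ by \eqref{V}.

Add the two upper bounds in \eqref{H} with weights $1-\theta$ and $\theta$. Since $x_{k+1}-\theta x_k=\theta z-p$ by \eqref{X}, we get
\[
0\le H_{k+1}+\|p\|^2\le\theta\big(H_k+\langle p,z\rangle\big).
\]
As $T\ge S$, we have $\frac{b}{b+T}\le\frac{1+b}{1+b+S}$, so $c\ge\theta$ by \eqref{theta}. The last bracket is nonnegative, so we may replace $\theta$ by $c$. Adding $V_{k+1}$ and completing the square in $p$ gives
\begin{equation}\label{square}
E_{k+1}\le cH_k+\tfrac12\|u\|^2+\langle p,cz-u\rangle-\tfrac12\|p\|^2
\le cH_k+\tfrac12\big(\|u\|^2+\|cz-u\|^2\big).
\end{equation}
Now $cz-u=\frac{\alpha bT}{b+T}(v-w)$. Since $4bT\le(b+T)^2$ and $\alpha^2\le\frac23\le4(1-\alpha)$,
\[
\|u\|^2+\|cz-u\|^2\le\|u\|^2+(1-\alpha)bT\|v-w\|^2=N\big((1-\alpha)b\|v\|^2+T\|w\|^2\big).
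\]
Substituting this into \eqref{square}, with $T\|w\|^2=\eta S\|v_{k-1}\|^2$, proves \eqref{key}. \hfill$\square$

\section{Proof of Lemma~\ref{decay}}\label{app:decay}

Take $\eta=1$. By \eqref{A} and \eqref{slow}, $N=\alpha_k-\mu\le\alpha_{k-1}\le\alpha_k$. Also, $N\le b_k+T$ and $S_k\le\gamma_{k-1}$. So \eqref{key} gives $E_{k+1}\le H_k+(1-\alpha_k)V_k+\alpha_{k-1}V_{k-1}$. Since $V_0=0$ and $V_1=\frac12\|p_0\|^2$, it follows that
\begin{equation}\label{mono}
E_{k+1}+\alpha_kV_k\le E_k+\alpha_{k-1}V_{k-1}\le\dots\le E_1=\ell h(x_0)\le\ell\Delta .
\end{equation}
This proves the first bound for all $k$, and hence the second for $k\le K$.

Now let $k\ge K$ and take $\eta=r$. Then $S_k=\sigma\le a^2/2$, so
\[
N=\alpha_k-a^2+T,\qquad T=\frac\sigma r\le\frac{a^2}{2r}=a(r-1+a).
\]
Together with $b_k\le\alpha_k\le a$, this yields $N\le\alpha_k-a(1-r)\le r\alpha_k$ and
\[
\frac{N}{\alpha_k}\cdot\frac{b_k}{b_k+T}\le\frac{N}{\alpha_k+T}=1-\frac{a^2}{\alpha_k+T}\le\frac{r}{r+a}\le r^2 .
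\]
The last step uses $r(r+a)=r+a/2\ge1$. Divide \eqref{key} by $\gamma_{k+1}=\alpha_k^2$. Using these two estimates and $(1-\alpha_k)b_k=N-T\le r\alpha_k-\sigma/r$, we obtain
\[
\frac{E_{k+1}}{\gamma_{k+1}}\le r^2\frac{H_k}{\gamma_k}+\frac12\Big(r^2-\frac{\sigma}{\alpha_k}\Big)\|v_k\|^2+r^2\frac{\sigma}{2\alpha_k}\|v_{k-1}\|^2 .
\]
Since $\alpha_{k+1}\ge\alpha_k$, this implies
\[
P_{k+1}\le r^2P_k,\qquad\text{where}\quad P_k=\frac{E_k}{\gamma_k}+\frac{\sigma}{2\alpha_k}\|v_{k-1}\|^2 .
\]
Finally, $\gamma_K\ge\gamma_{K-1}\ge a^2/2$ and $\sigma\le\gamma_K\le\alpha_{K-1}\alpha_K$. So \eqref{mono} gives
\[
a^2P_K\le2(E_K+\alpha_{K-1}V_{K-1})\le2\ell\Delta,
\]
and therefore $E_k\le a^2P_k\le2\ell\Delta\,r^{2(k-K)}$. \hfill$\square$

\section{Proof of Theorem~\ref{main}}\label{app:main}

The cases $k=0$ and $\Delta=0$ are trivial. Put $X_k=\sqrt{\mu/(2\ell\Delta)}\,\|x_k\|$. We show that
\begin{equation}\label{Xbound}
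X_k\le16\,r^{k-1-K}\qquad(k\ge1).
\end{equation}
By \eqref{H}, $\langle p_k,x_{k+1}\rangle\ge0$, so
\[
\|x_{k+1}\|\le\|x_{k+1}+p_k\|=\theta_k\|x_k+z_k\| .
\]
For $k=0$ this reads $\|x_1\|\le\ell\|x_0\|$, and $\frac\mu2\|x_0\|^2\le\Delta$ gives $X_1\le1$. For $k\ge1$, Lemma~\ref{param} gives $b_k\le\sqrt{\gamma_k}$ and $S_k\le\alpha_k\sqrt{\gamma_{k-1}}$, so $\|z_k\|\le\sqrt{2V_k}+\alpha_k\sqrt{2V_{k-1}}$. By \eqref{theta}, Lemma~\ref{decay} and $\sqrt\mu\le a$,
\begin{equation}\label{Xrec}
X_{k+1}\le\frac{X_k}{1+\alpha_k}+a\min\big(1,\sqrt2\,r^{k-1-K}\big).
\end{equation}
For $k\le K+1$, this gives $X_k\le1+aK<6$, which implies \eqref{Xbound}. For $k\ge K+1$, we have $\alpha_k\ge a/\sqrt2$. By \eqref{rbounds} and $a<5/6$,
\[
r-\frac1{1+\alpha_k}\ge\frac1{1+a/2}-\frac1{1+a/\sqrt2}=\frac{(1/\sqrt2-1/2)\,a}{(1+a/2)(1+a/\sqrt2)}\ge\frac a{11}.
\]
Since $16/11>\sqrt2$, the recursion \eqref{Xrec} carries \eqref{Xbound} from $k$ to $k+1$.

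Now combine \eqref{descent}, $\psi_k(0)\le V_{k-1}$, Lemma~\ref{decay} and \eqref{Xbound}:
\[
f(x_k)+\psi_k(0)\le\frac{H_k}{\ell}+\Delta X_k^2+V_{k-1}\le(2+256+2)\,\Delta\,r^{2(k-1-K)}.
\]
As $K+1\le k_0$, this proves \eqref{bound}. The count \eqref{count} follows from $r^{-2}\ge1+a$ and $1/\ln(1+a)\le1/a+1/2$. \hfill$\square$

\section{Proof of Theorem~\ref{lower}}\label{app:lower}

Here $h'(x)=\ell\max(x,0)$, so $p_0=\ell$, $x_1=0$ and $v_1=-\ell/\mu$. The point $v_0$ never enters $m_k$, because $\gamma_0=0$. By induction from \eqref{X} and \eqref{V}, for every $k\ge1$ we have $x_k,m_k,y_k\le0$, $v_k<0$ and $p_k=0$. With \eqref{theta}, this gives
\begin{align}
|x_{k+1}|&\ge(1-\alpha_k)\big(|x_k|+b_k|v_k|+|m_k|\big),\label{lx}\\
\gamma_{k+1}|v_{k+1}|&=(1-\alpha_k)\gamma_k|v_k|+\alpha_k|m_k|.\label{lv}
\end{align}
Also, \eqref{gamma} gives $\gamma_k\le2\mu$ for all $k$, so $\alpha_k\le\sqrt{2\mu}<1$.

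\emph{Part 1.} Since $\gamma_1|v_1|=\mu\ell=\mu\lambda_1$, equation \eqref{lv} gives $\gamma_k|v_k|\ge\mu\lambda_k$. By \eqref{slow}, $\alpha_k\le(k+1)\mu$. Hence $b_k|v_k|\ge\lambda_k/(k+1)$, and \eqref{lx} yields
\[
\frac{|x_{k+1}|}{\lambda_{k+1}}\ge\frac{|x_k|}{\lambda_k}+\frac1{k+1}.
\]
Summing and using $\lambda_k\ge(1-\sqrt{2\mu})^k$ proves \eqref{harmonic}.

\emph{Part 2.} By Lemma~\ref{param}, $\gamma_k$ has a limit $\gamma>0$. By \eqref{gamma}, $\gamma=\mu+\min(\gamma,\mu)$, so $\gamma=2\mu=a^2$ and $\alpha_k,b_k\to a$. For $k\ge K$, equation \eqref{lv} reads
\[
|v_{k+1}|=\Big(1-\frac{a^2}{\alpha_k}\Big)|v_k|+\frac{\mu}{\alpha_k}|v_{k-1}|,
\]
with positive coefficients that tend to $1-a$ and $a/2$. Fix $0<\eta<r$. Then $\eta^2<(1-a)\eta+a/2$, so $\eta^2\le(1-a^2/\alpha_k)\eta+\mu/\alpha_k$ for all large $k$. By induction, $|v_k|\ge C\eta^k$ for some $C>0$. Then \eqref{lx} gives $\liminf f(x_k)^{1/k}\ge\eta^2$. Let $\eta\to r$. Theorem~\ref{main} gives the matching upper limit, and $r^2>e^{-a}$ by \eqref{rbounds}.

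\emph{Part 3.} Let $\beta_{1,k}=1$ for $k\ge2$, and let all other weights vanish. Then $S_k=\mu^2$ for $k\ge2$. These weights are admissible, because \eqref{A} gives $\gamma_k=\alpha_{k-1}^2\ge\mu^2$. Since $|m_k|=\mu\ell$, inequality \eqref{lx} gives $|x_{k+1}|\ge(1-\sqrt{2\mu})\mu\ell>0$ for all $k\ge2$. \hfill$\square$

\end{document}
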